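\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Short Proofs of Kushkuley's Estimates for Block Matrices and Expected Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give short proofs of two singular value estimates due to A.~Kushkuley, using only the Cauchy--Schwarz inequality and the min-max principle.
\begin{itemize}
\item[] The bound on the $(k+1)$-st singular value of a matrix with an invertible leading $k\times k$ block follows by restricting the matrix to the kernel of its first $k$ rows.
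\item[] The comparison between the spectrum of an expected Gram matrix and the squared column norms follows from one identity for its quadratic form. Here the columns are independent, non-negative and permutation invariant, and each has a fixed sum not exceeding its squared norm. Both constants improve and two of the original hypotheses are dropped.
\end{itemize}
\end{abstract}

\section{Introduction}
All matrices in this note are real. Singular values $\sigma_i(Y)$, and eigenvalues $\lambda_i(S)$ of a symmetric matrix, are listed from the largest to the smallest. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $Y|_V$ for the restriction of $Y$ to a subspace $V$. The restriction to $V=0$ has norm zero.

Consider $m\times n$ matrices
\begin{equation}\label{R}
R=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad
R_0=\begin{pmatrix}A&B\\ C&0\end{pmatrix}
\end{equation}
with a $k\times k$ block $A$ and $k<n\le m$. For invertible $A$, Kushkuley \cite[Theorem 2]{Ku} bounds $\sigma_{k+1}(R)$ and $\sigma_{k+1}(R_0)$ by constructing a block-Givens rotation that annihilates $B$ or $C$. In section 2 the same bounds are obtained without rotations, polar decompositions or functions of matrices.

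Our principal subject is Theorem 3 of \cite{Ku}, which we regard as the main theorem of that paper. Let $X$ be an $m\times k$ random matrix with independent, non-negative, permutation invariant columns $u_1,\dots,u_k$. Suppose that their sums $s_j>0$ and norms $\|u_1\|\ge\dots\ge\|u_k\|$ are fixed, that $\|u_j\|^2\ge s_j$, and that no column has more than $L\le m$ non-zero entries. Under two further conditions, recalled in section 3, the theorem says that $G=E(X^TX)$ satisfies
\begin{equation}\label{old}
\bigl(1+\rho+O(L/m)\bigr)^{-1}\|u_i\|^2\;\le\;\sigma_i(G)\;\le\;(1+k\delta\rho)\,\|u_i\|^2 .
\end{equation}
Here $\delta$ is the average entry of $X$, and $\rho\ge1$ is the ratio of the quadratic mean of the $s_j$ to their arithmetic mean. The argument in \cite{Ku} factors $G$ into a diagonal matrix and a non-symmetric one, inverts the latter by the Sherman--Morrison formula, and estimates the result to first order in $L/m$ with the help of the two further conditions.

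No inversion is needed. The rank one part of $G$ enters $x^TGx$ as a square, so a lower bound may simply discard it. In section 3 this gives
\begin{equation}\label{new}
(1-L/m)\,\|u_i\|^2\;\le\;\sigma_i(G)\;\le\;(1+k\delta)\,\|u_i\|^2
\end{equation}
without the two further conditions. The upper bound in (\ref{old}) follows at once. The lower bound follows with no error term if $L\le m/2$, and with a uniform $O(L/m)$ whenever $L/m$ stays away from $1$. This is the only sense in which the error term can be uniform (Example \ref{sharp}). The same proof covers the extension to random norms, \cite[Theorem 3$'$]{Ku}.

The tools are familiar ones. Comparing the eigenvalues of a positive definite matrix with its sorted diagonal is standard in relative perturbation theory (cf.\ e.g.\ \cite{BD}, \cite{DV}). Diagonal upper bounds are also well known for rank one forms (cf.\ \cite{Ko}) and for expected quadratic forms (cf.\ \cite{QR}). The formula for the entries of $G$ and the inequality $s_j^2\le L\|u_j\|^2$ already occur in \cite{Ku}, and each is reproved below in a line.

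\subsection{Preliminaries}
The one result that we quote is the min-max principle (see e.g.\ \cite[Section 4.2]{HJ}).
\begin{lemma}[Courant--Fischer]\label{CF}
For a symmetric $p\times p$ matrix $S$,
\[
\lambda_i(S)=\min_{\dim V=p-i+1}\ \ \max_{x\in V,\ \|x\|=1}x^TSx .
\]
In particular:
\begin{itemize}
\item[(i)] if $Y$ has $p$ columns and $\dim V=p-i+1$, then $\sigma_i(Y)\le\|Y|_V\|$;
\item[(ii)] if $S,S'$ are symmetric and $x^TSx\le x^TS'x$ for all $x$, then $\lambda_i(S)\le\lambda_i(S')$ for all $i$.
\end{itemize}
\end{lemma}

\begin{remark}
The introductory Theorem 1 of \cite{Ku} is not used below, and its proof is already short. It amounts to applying (i) to one of $R,R_0$ on the span of the right singular vectors $i,\dots,n$ of the other, and doing the same for the transposes. Accordingly, the slices in \cite[(15)]{Ku} should start at $i$ rather than $i+1$ when they are used to estimate $\sigma_i$.
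\end{remark}

\section{Block Estimates without Rotations}
In this section the block $A$ in (\ref{R}) is invertible. Put $f(t)=t/\sqrt{1+t^2}$, $r=\rank B$, $l=\rank C$ and, following \cite{Ku},
\begin{align*}
\nu_1&=\bigl(1+\sigma_r(A^{-1}B)^2\bigr)^{-1/2}, &
\rho_1&=\nu_1\|D\|+(1-\nu_1)\,\|D|_{\ker B}\|,\\
\nu_2&=\bigl(1+\sigma_l(CA^{-1})^2\bigr)^{-1/2}, &
\rho_2&=\nu_2\|D\|+(1-\nu_2)\,\|D^T|_{\ker C^T}\|.
\end{align*}
We take $\nu_1=1$ if $B=0$, and $\nu_2=1$ if $C=0$.

\begin{theorem}[{\cite[Theorem 2]{Ku}}]\label{block}
For invertible $A$,
\begin{align}
\sigma_{k+1}(R)&\le\min\bigl\{f(\|A^{-1}B\|)\,\|C\|+\rho_1,\ \ f(\|CA^{-1}\|)\,\|B\|+\rho_2\bigr\},\label{b1}\\
\sigma_{k+1}(R_0)&\le\min\bigl\{f(\|A^{-1}B\|)\,\|C\|,\ \ f(\|CA^{-1}\|)\,\|B\|\bigr\}\label{b2}\\
&\le\frac{\|B\|\,\|C\|}{\sqrt{\sigma_k(A)^2+\max\{\|B\|,\|C\|\}^2}}.\label{b3}
\end{align}
\end{theorem}

\begin{proof}
Let $T=A^{-1}B$. The vectors $(-Ty,y)$, $y\in\reals^{n-k}$, form a subspace of dimension $n-k$, and $R$ maps $(-Ty,y)$ to $(0,\,Dy-CTy)$. By Lemma \ref{CF}(i) there is a $y$ with
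\[
\|Ty\|^2+\|y\|^2=1,\qquad \sigma_{k+1}(R)\le\|C\|\,\|Ty\|+\|Dy\| .
\]
From $\|Ty\|^2\le\|T\|^2(1-\|Ty\|^2)$ we get $\|Ty\|\le f(\|T\|)$.

Next write $y=y_0+y_1$ with $y_0\in\ker B=\ker T$ and $y_1\perp\ker T$. Then $\|y_0\|\le1$ and $\|Ty\|\ge\sigma_r(T)\|y_1\|$, so the vector $v=y_0+y_1/\nu_1$ satisfies
\[
\|v\|^2=\|y\|^2+\sigma_r(T)^2\|y_1\|^2\le1 .
\]
Since $y=\nu_1v+(1-\nu_1)y_0$, we have $\|Dy\|\le\rho_1$. This proves the first bound in (\ref{b1}), and the same argument for $R^T$ proves the second.

The case $D=0$ is (\ref{b2}). Finally, (\ref{b3}) holds because $f$ is increasing, $\|A^{-1}B\|\le\|B\|/\sigma_k(A)$ and $\|CA^{-1}\|\le\|C\|/\sigma_k(A)$.
\end{proof}

\begin{remark}
The subspace used here is the span of the last $n-k$ columns of the right block-Givens rotation of \cite{Ku}. The saving comes from never constructing an orthonormal basis of it. The convex combination is a vector form of \cite[Lemma 7]{Ku}. The same subspace also gives the classical Schur complement bound $\sigma_{k+1}(R)\le\|D-CA^{-1}B\|$ (cf.\ e.g.\ \cite[Section 4]{SG}).
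\end{remark}

\section{Random Matrices with Sparse non-negative Columns}
From now on $X$ is an $m\times k$ random matrix with non-negative entries and columns $u_1,\dots,u_k$.

\paragraph{Sizes and Norms.} The size of a column is the sum of its entries. We assume that the sizes are fixed numbers $s_1,\dots,s_k>0$. The norms may be random, and we set
\[
w_j=E\|u_j\|^2,\qquad W=\diag(w_1,\dots,w_k).
\]
These expectations are finite since $\|u_j\|\le s_j$. Let $\tau$ be a permutation with $w_{\tau(1)}\ge\dots\ge w_{\tau(k)}$.

\paragraph{Sparsity, Density and Moment Ratio.} Let $L\le m$ be an almost sure bound on the number of non-zero entries in each column. The density of $X$ and the moment ratio of a positive sequence $a=(a_1,\dots,a_k)$ are
\[
\delta=\frac1{mk}\sum_j s_j,\qquad
\rho(a)=\frac{\bigl(\frac1k\sum_j a_j^2\bigr)^{1/2}}{\frac1k\sum_j a_j}\;\ge\;1 .
\]
We abbreviate $\rho=\rho(s_1,\dots,s_k)$.

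\paragraph{Conditions.} We shall need the following.
\begin{itemize}
\item[$(H_1)$] $w_j\ge s_j$ for all $j$.
\item[$(H_2)$] The columns are pairwise independent, and within each column all entries have the same expectation.
\end{itemize}
Both hold under the hypotheses of Theorems 3 and 3$'$ of \cite{Ku}, where $\|u_j\|^2\ge s_j$ and the columns are independent and invariant under permutations of coordinates. In Theorem 3 the norms are fixed as well, so that $w_j=\|u_j\|^2$. Those theorems also assume
\begin{equation}\label{extra}
\max_j s_j\le m,\qquad \rho(\xi_1,\dots,\xi_k)\le1+\frac{m}{k\max_j s_j},\qquad\text{where }\xi_j=s_j/w_j .
\end{equation}
We do not assume (\ref{extra}).

\subsection{The Expected Gram Matrix and its Diagonal}
\begin{theorem}\label{main}
Let $X$ be a non-negative random matrix with fixed positive column sizes that satisfies $(H_1)$ and $(H_2)$, and let $G=E(X^TX)$. Then for $i=1,\dots,k$
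\[
(1-L/m)\,w_{\tau(i)}\;\le\;\sigma_i(G)\;\le\;(1+k\delta)\,w_{\tau(i)} .
\]
\end{theorem}

\begin{proof}
By $(H_2)$ every entry of $u_j$ has expectation $s_j/m$, and $G_{jh}=\langle Eu_j,Eu_h\rangle=s_js_h/m$ for $j\ne h$. Also $G_{jj}=w_j$. Hence for $x\in\reals^k$
\begin{equation}\label{id}
x^TGx\;=\;x^TWx\;-\;\frac1m\sum_j s_j^2x_j^2\;+\;\frac1m\Bigl(\sum_j s_jx_j\Bigr)^2 .
\end{equation}
Cauchy--Schwarz on the support of $u_j$ gives $s_j^2\le L\|u_j\|^2$, and so $s_j^2\le Lw_j$. Thus the subtracted term lies between $0$ and $(L/m)\,x^TWx$. For the added term, Cauchy--Schwarz and $(H_1)$ give
\[
0\;\le\;\frac1m\Bigl(\sum_j s_jx_j\Bigr)^2\le\;\frac1m\Bigl(\sum_j s_j\Bigr)\Bigl(\sum_j s_jx_j^2\Bigr)\;\le\;k\delta\;x^TWx .
\]
Therefore
\[
(1-L/m)\,x^TWx\;\le\;x^TGx\;\le\;(1+k\delta)\,x^TWx .
\]
Now apply Lemma \ref{CF}(ii). We have $\lambda_i(W)=w_{\tau(i)}$, and $\lambda_i(G)=\sigma_i(G)$ because $G$ is positive semi-definite.
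\end{proof}

\begin{remark}
The lower bound does not use $(H_1)$. It uses $L$ only through $s_j^2\le Lw_j$, so $L$ may be replaced by $\max_j s_j^2/w_j$. In particular, when the norms are fixed, $L$ may be taken to be the largest column support in a single realization of $X$.
\end{remark}

\subsection{The Original Estimate and an Extremal Example}
\begin{corollary}[{\cite[Theorems 3 and 3$'$]{Ku}}]\label{orig}
Under the conditions of Theorem \ref{main}, for $i=1,\dots,k$:
\begin{itemize}
\item[(i)] $\sigma_i(G)\le(1+k\delta\rho)\,w_{\tau(i)}$;
\item[(ii)] if $L\le m/2$, then $\sigma_i(G)\ge(1+\rho)^{-1}w_{\tau(i)}$;
\item[(iii)] if $L\le\theta m$ with $\theta<1$, then $\sigma_i(G)\ge\bigl(1+\rho+\frac{1}{1-\theta}\cdot\frac Lm\bigr)^{-1}w_{\tau(i)}$.
\end{itemize}
\end{corollary}

\begin{proof}
Statements (i) and (ii) follow from Theorem \ref{main} and $\rho\ge1$. For (iii), use
\[
\frac1{1-L/m}=1+\frac{L/m}{1-L/m}\le1+\frac{L/m}{1-\theta}.\qedhere
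\]
\end{proof}

\begin{example}\label{sharp}
Let $k\ge2$, and let the columns be the indicator vectors of independent, uniformly random $L$-element subsets of $\{1,\dots,m\}$. Then $s_j=w_j=L$, $\delta=L/m$ and $\rho=1$, and all hypotheses of \cite[Theorem 3]{Ku} hold. If $J$ denotes the matrix of ones, then $G=L(1-\delta)I+L\delta J$, so
\[
\sigma_1(G)=\bigl(1+(k-1)\delta\bigr)L,\qquad \sigma_2(G)=\dots=\sigma_k(G)=(1-L/m)L .
\]
Thus the lower bound of Theorem \ref{main} is attained for every $L=1,\dots,m$, and the factor $1+k\delta$ cannot be lowered by more than $\delta$. Moreover, for any fixed $c\ge0$ the inequality $\sigma_k(G)\ge(1+\rho+cL/m)^{-1}L$ fails once $1-L/m<1/(2+c)$. So the term $O(L/m)$ in (\ref{old}) cannot be uniform as $L/m\to1$, and the restriction in Corollary \ref{orig}(iii) is inherent in the original statement.
\end{example}

\begin{remark}
Avoiding (\ref{extra}) also avoids a gap. The argument in \cite{Ku} relies on its Lemma 14(c), which asserts that $\sum_j(\Xi_2-\xi_j)s_j\le m$, where $\Xi_2$ is the quadratic mean of the $\xi_j$. This can fail. Take $m=100$ and $k=10$. Let five columns have a single entry $1$ and the other five have fifty entries $2$, with all remaining entries zero and the positions chosen independently and uniformly. Then $(H_1)$ holds, and so does (\ref{extra}), since $\rho(\xi)=\sqrt{10}/3<1.1$. But $\Xi_2>3/4$, so the sum exceeds $5(-\tfrac14+25)>m$. By Corollary \ref{orig}, the theorem itself is unaffected.
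\end{remark}

\end{document}
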